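# An Elementary Proof of Finite- and Fixed-Time Stabilization for Abstract Systems with Coercive Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fenza, Labbadi and Ouzahra used maximal monotone operator theory to obtain finite- and fixed-time stabilization for two classes of systems in Hilbert space, both with a quasi-contractive linear part and a bounded, coercive control operator. The first class has a bounded matched perturbation. The second has a nonlinearity $f(y)y$, with $f$ scalar, whose negative is maximal monotone up to a Lipschitz map. We give one short proof for both classes, including existence and uniqueness of weak solutions. It uses a sample-and-hold construction and Gronwall's inequality, and needs no subdifferential calculus, sum theorem or nonlinear semigroup theory. All three settling-time bounds are recovered. For the nonlinear class, the published gain must be corrected when the coercivity constant is less than one. We give a counterexample and the exact gain threshold.

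**Index Terms.** Infinite-dimensional systems; fixed-time stability; unit control; well-posedness.

## I. Introduction

A feedback that brings a distributed system to rest in finite time is typically non-Lipschitz at the origin, and it is discontinuous there if it must also reject a persistent perturbation. The formal Lyapunov computation for such a feedback is short [1]–[3]. Most of the work lies in showing that the closed loop has solutions to which the computation applies.

Unit control in Hilbert space was studied by Orlov [4], and homogeneous finite-time control by Polyakov, Coron and Rosier [5]. Fenza, Labbadi and Ouzahra [6], extending [7], stated three stabilization theorems as their main results. Two concern perturbed linear systems [6, Theorems 7 and 8], and one concerns nonlinear systems [6, Theorem 10]. Their proofs identify each feedback as a subdifferential, apply two sum theorems for maximal monotone operators, and then invoke the existence and regularity theory of Brézis [8]. The later work of Labbadi, Roman and Chitour [9] and Ouzahra [10] on related systems also obtains solutions from that theory.

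We show that these theorems can be proved without it. The argument rests on two observations.

1. **The closed-loop nonlinearity is singular only at the origin.** For the feedback, this follows from coercivity. For the term $f(y)y$, it follows because a monotone field pointing along the rays from the origin is bounded on bounded sets.
2. **Sampling can fail only at the origin.** Hold the nonlinear term constant until its true value has changed by $\varepsilon$. The sampling times can accumulate only where that term is discontinuous, and there the trajectory can be continued by zero. The result is an exact global solution for a perturbation within $\varepsilon$ of the given one. The estimate that gives uniqueness therefore gives existence too.

Several ingredients are classical. Approximate solutions for continuous dissipative nonlinearities are used by Webb [11] and Martin [12]. Continuity arguments against accumulating sampling times are familiar in event-triggered control [13]. Treating the origin separately is customary for unit and homogeneous controls [4], [5], and the condition that lets a perturbed trajectory rest there goes back to Brézis [14]. Our Lyapunov step is the computation of [6], done once for all three laws. We combine these ideas and prove every nonlinear step.

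Section II describes the systems, and Section III recalls the notions of solution. The results are stated in Section IV and proved in Section V. Section VI treats the heat equation, and Section VII concludes. The Appendix, which the main proof does not use, covers the two auxiliary well-posedness theorems of [6] that do not assume coercivity.

*Notations.*

- $\mathcal H\neq\{0\}$ and $\mathcal U$ are real Hilbert spaces, and $\mathbb R^+=[0,\infty)$.
- For $z\in\mathcal U\setminus\{0\}$, $\operatorname{sign}(z)=\{z/\|z\|\}$, and $\operatorname{sign}(0)$ is the closed unit ball of $\mathcal U$. Singletons are identified with their elements.
- "Locally" means on every compact subinterval of the time interval.

## II. Problem Statement

Consider the system

$$\Sigma:\qquad \dot y=Ay+f(y)y+Bu+\eta(t),\qquad y(0)=y_0. \tag{1}$$

Here $B\in\mathcal L(\mathcal U,\mathcal H)$ and $f:\mathcal H\to\mathbb R$. The operator $A$ generates a $C_0$-semigroup with $\|S(t)\|\le e^{\omega t}$, where $\omega\ge0$ as in [6]. In particular, $\langle Ay,y\rangle\le\omega\|y\|^2$ on $D(A)$. Put $F(y)=-f(y)y$. The assumptions are those of [6].

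- **h₁:** $F=F_1+F_2$, where $F_1$ is maximal monotone and $F_2$ is $\kappa$-Lipschitz on $\mathcal H$.
- **h₂:** For some $\beta>0$, we have $\|B^*y\|\ge\beta\|y\|$ for all $y\in\mathcal H$.
- **h₃:** $\eta:\mathbb R^+\to\mathcal H$ is measurable and $\|\eta(t)\|\le M$ for all $t$.

We allow $\kappa=0$ and $M=0$. The nonlinear system $\Sigma_1$ is the case $\eta=0$, $M=0$. The perturbed linear system $\Sigma_2$ is the case $f=0$, $\kappa=0$.

Every feedback in [6] has the form

$$u\in-\phi(\|B^*y\|)\operatorname{sign}(B^*y), \tag{2}$$

where $\phi:\mathbb R^+\to\mathbb R^+$ is continuous and nondecreasing. For such a $\phi$, set

$$N(y)=F(y)+\phi(\|B^*y\|)\,B\operatorname{sign}(B^*y),\qquad c=\omega+\kappa. \tag{3}$$

The closed loop is then the inclusion

$$\dot y-Ay+N(y)\ni v \tag{4}$$

with input $v=\eta$.

It is *globally finite-time stable* if the origin is a Lyapunov stable equilibrium and every solution vanishes from some finite settling time $T(y_0)$ onward. It is *globally fixed-time stable* if, in addition, $T$ is bounded on $\mathcal H$.

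## III. Review of Solution Concepts

A map $F_1:\mathcal H\to\mathcal H$ is *monotone* if $\langle F_1(x)-F_1(y),x-y\rangle\ge0$ for all $x,y$. It is *maximal* if, moreover, $z=F_1(y)$ whenever $\langle z-F_1(x),y-x\rangle\ge0$ for all $x$. We use only this definition.

For locally integrable $g$, recall the variation-of-constants formula

$$x(t)=S(t)x(0)+\int_0^tS(t-s)g(s)\,ds. \tag{5}$$

**Definition 1.** Let $0<b\le\infty$ and $v\in L^1_{\rm loc}([0,b);\mathcal H)$. A continuous function $x:[0,b)\to\mathcal H$ is

- a *strong solution* of (4) if it is absolutely continuous on compact subintervals of $(0,b)$ and, for almost every $t$, lies in $D(A)$ and satisfies (4);
- a *weak solution* if it is a locally uniform limit of strong solutions whose inputs converge to $v$ in $L^1_{\rm loc}$;
- a *mild solution* if it satisfies (5) with $g=v-p$, where $p$ is locally integrable and $p(t)\in N(x(t))$ a.e.

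The first two notions are those of [6] and [8]. By a diagonal argument, a locally uniform limit of weak solutions, with inputs converging in $L^1_{\rm loc}$, is a weak solution for the limiting input.

We need the following facts about linear semigroups [15, Ch. 1]. For integers $n>2\omega$, the operators $J_n=n(nI-A)^{-1}$ are injective, commute with $S(t)$, have norm at most $2$, and converge strongly to $I$. Each $AJ_n$ is bounded. Inserting $J_nS(t)z=J_nz+\int_0^tAJ_nS(s)z\,ds$ into (5) and using Fubini's theorem gives

$$J_nx(t)=J_nx(0)+\int_0^t\big(AJ_nx(s)+J_ng(s)\big)\,ds. \tag{6}$$

## IV. Main Results

### A. Well-posedness and settling time of $\Sigma$

Define

$$\psi(r)=\beta\phi(\beta r)-cr-M,\qquad \Theta(r)=\int_0^r\frac{ds}{\psi(s)}. \tag{7}$$

**Theorem 1 (Well-posedness and stabilization).** *Assume h₁–h₃, and suppose that $\psi(r)>0$ and $\Theta(r)<\infty$ for all $r>0$. Then, for every $y_0\in\mathcal H$, the closed loop (1)–(2) has a unique weak solution $y\in C(\mathbb R^+,\mathcal H)$, and*

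$$\Theta(\|y(t)\|)\le\max\{\Theta(\|y_0\|)-t,\,0\},\qquad t\ge0. \tag{8}$$

*In particular, $\|y(t)\|\le\|y_0\|$, and the closed loop is globally finite-time stable with $T(y_0)\le\Theta(\|y_0\|)$. It is globally fixed-time stable if $\Theta(\infty)<\infty$.*

The next two theorems are special cases. Each therefore includes existence and uniqueness of the global weak solution.

### B. Finite- and fixed-time stabilization of $\Sigma_2$

**Theorem 2 ([6, Theorems 7 and 8]).** *Assume h₂ and h₃, and let $\rho>M/\beta$.*

*(i) The feedback*

$$u\in-\frac{\omega}{\beta^2}B^*y-\rho\operatorname{sign}(B^*y) \tag{9}$$

*makes $\Sigma_2$ globally finite-time stable, with $T(y_0)\le\|y_0\|/(\rho\beta-M)$.*

*(ii) For $\zeta>0$, the feedback*

$$u\in-\frac{\omega}{\beta^2}B^*y-\rho\operatorname{sign}(B^*y)-\|B^*y\|^{\zeta}B^*y \tag{10}$$

*makes $\Sigma_2$ globally fixed-time stable, with*

$$T(y_0)\le\frac1{\rho\beta-M}+\frac1{\zeta\beta^{\zeta+2}}.$$

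**Remark 1.** The further condition $\rho>M\|(BB^*)^{-1}\|^{1/2}$ in [6] is automatic, because $\|(BB^*)^{-1}\|\le\beta^{-2}$. ▽

### C. Fixed-time stabilization of $\Sigma_1$

For $0<\mu<1$ and $\nu\ge0$, consider

$$u=-\big(\nu+\|B^*y\|^{-\mu}+\|B^*y\|^{\mu}\big)B^*y\quad(y\ne0),\qquad u(0)=0, \tag{11}$$

and put $\gamma=(\omega+\kappa)/\beta^2-\nu$.

**Theorem 3 ([6, Theorem 10], with corrected gain).** *Assume h₁ and h₂. If $\gamma<2$, then (11) makes $\Sigma_1$ globally fixed-time stable. If $\gamma\le0$, that is, $\nu\ge(\omega+\kappa)/\beta^2$, then*

$$T(y_0)\le\frac{\arctan(\beta^\mu\|y_0\|^\mu)}{\mu\beta^2}\le\frac{\pi}{2\mu\beta^2}.$$

Neither restriction on $\gamma$ can be relaxed.

**Proposition 1 (Sharpness).** *For all $\omega\ge0$ and $\beta,\kappa>0$, there is a system $\Sigma_1$ satisfying h₁ and h₂ with these constants such that, under (11):*

- *if $0<\gamma<2$, some settling times exceed $\pi/(2\mu\beta^2)$;*
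- *if $\gamma\ge2$, there is a nonzero equilibrium.*

**Remark 2.** The gain printed in [6, Theorem 10] is $\nu=\omega/\beta^2+\kappa$, for which $\gamma=\kappa(\beta^{-2}-1)$. When $\beta\ge1$, Theorem 3 proves that statement as printed. When $\beta<1$ and $\kappa>0$, Proposition 1 shows that the printed statement is false. Replacing $\kappa$ by $\kappa/\beta^2$ in the gain repairs it for every $\beta$, with the same settling-time bound. ▽

## V. Proofs

### A. Three lemmas

We work under the assumptions of Theorem 1. Letting $r\downarrow0$ in $\psi(r)>0$ gives $\beta\phi(0)\ge M$.

**Lemma 1.** *The map $N$ has the following properties.*

*(a) $\langle p-q,x-y\rangle\ge-\kappa\|x-y\|^2$ for $p\in N(x)$ and $q\in N(y)$.*

*(b) $N$ is bounded on bounded sets.*

*(c) $N$ is single-valued and continuous on $\mathcal H\setminus\{0\}$.*

*(d) $\eta(t)\in N(0)$ for all $t$, so zero is a strong solution with input $\eta$.*

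*Proof.* (a) By h₁, the map $G=F+\kappa I$ is monotone. If $\sigma\in\operatorname{sign}(z)$ and $\sigma'\in\operatorname{sign}(z')$, the Cauchy–Schwarz inequality gives the standard estimate (cf. [9, Lemma 3])

$$\big\langle\phi(\|z\|)\sigma-\phi(\|z'\|)\sigma',\,z-z'\big\rangle\ge\big(\phi(\|z\|)-\phi(\|z'\|)\big)\big(\|z\|-\|z'\|\big)\ge0.$$

Take $z=B^*x$ and $z'=B^*y$.

(b) It suffices to bound $G$. The vector $G(y)$ is a multiple of $y$, and $\langle G(y),y\rangle\ge0$ because $G(0)=0$. So for $y\neq0$ we have $G(y)=\|G(y)\|\hat y$, where $\hat y=y/\|y\|$.

Let $0<\|y\|\le R$, and let $\xi$ be a unit vector with $\langle\hat y,\xi\rangle\ge1/2$. By monotonicity,

$$R\|G(y)\|\le\langle G(y),4R\xi-y\rangle\le\langle G(4R\xi),4R\xi-y\rangle\le5R\|G(4R\xi)\|. \tag{12}$$

Fix a unit vector $\xi_0$, independent of $y$, and choose the sign so that $\langle\hat y,\pm\xi_0\rangle\ge0$. The unit bisector $\xi$ of $\hat y$ and $\pm\xi_0$ makes an angle of at most $\pi/4$ with each of them. Apply (12) first to $(y,\xi,R)$ and then to $(4R\xi,\pm\xi_0,4R)$. This gives

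$$\|G(y)\|\le25\max\{\|G(16R\xi_0)\|,\ \|G(-16R\xi_0)\|\}.$$

(c) By h₂, $B^*y\ne0$ for $y\ne0$, which settles the feedback term. Let $y_n\to y\ne0$. By the bound just proved, the real sequence $f(y_n)$ is bounded. If $\ell$ is a cluster value, then $F_1(y_n)\to z:=-\ell y-F_2(y)$ along a subsequence. Hence $\langle z-F_1(x),y-x\rangle\ge0$ for all $x$. Maximality gives $z=F_1(y)$, so $\ell=f(y)$. Thus $f(y_n)\to f(y)$.

(d) Since $BB^*\ge\beta^2I$, we may set $w=B^*(BB^*)^{-1}\eta(t)$. Then $Bw=\eta(t)$ and

$$\|w\|^2=\langle(BB^*)^{-1}\eta(t),\eta(t)\rangle\le M^2/\beta^2\le\phi(0)^2.\qquad∎$$

The next lemma is the usual comparison estimate, as in [8, Ch. III].

**Lemma 2.** *If $x,\tilde x$ are weak solutions with inputs $v,\tilde v$, then for $0\le s\le t$,*

$$\|x(t)-\tilde x(t)\|\le e^{c(t-s)}\Big(\|x(s)-\tilde x(s)\|+\int_s^t\|v-\tilde v\|\Big). \tag{13}$$

*Proof.* For strong solutions, put $d=\|x-\tilde x\|$. Lemma 1(a) gives $\dot d\le cd+\|v-\tilde v\|$ a.e. on $\{d>0\}$, and $\dot d=0$ a.e. on $\{d=0\}$. Gronwall's inequality gives (13), which passes to the limits that define weak solutions. ∎

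**Lemma 3.** *Every mild solution is a weak solution with the same input.*

*Proof.* Let $x$ be mild, with input $v$ and selection $p$, and put $x_n=J_nx$. Then $x_n\to x$ locally uniformly. Since $J_n$ is injective, $x_n$ and $x$ vanish at the same times.

Set $p_n=N(x_n)$ where $x\ne0$, and $p_n=p$ where $x=0$. Then $p_n(t)\in N(x_n(t))$ a.e. By (6), $x_n$ is a strong solution with input

$$v_n=J_n(v-p)+p_n.$$

By Lemma 1(b) and (c), the $p_n$ are locally bounded uniformly in $n$ and converge to $p$ a.e. Dominated convergence gives $v_n\to v$ in $L^1_{\rm loc}$. ∎

### B. Proof of Theorem 1

Uniqueness follows from (13). By Lemma 1(d), we may assume $y_0\ne0$.

**Step 1: Existence.** Fix $\varepsilon>0$, and put $t_0=0$ and $x(0)=y_0$. Given $t_k$ with $x(t_k)\ne0$, let $p_k=N(x(t_k))$ and continue $x$ by

$$x(t)=S(t-t_k)x(t_k)+\int_{t_k}^tS(t-s)\big(\eta(s)-p_k\big)\,ds$$

until the first time $t_{k+1}$ at which

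$$x(t)=0\qquad\text{or}\qquad\|N(x(t))-p_k\|\ge\varepsilon.$$

By Lemma 1(c), $t_{k+1}\in(t_k,\infty]$ is well defined. Stop if $t_{k+1}=\infty$ or $x(t_{k+1})=0$, and otherwise repeat.

Let $\tau=\sup_kt_k$. On $[0,\tau)$, the function $x$ is a mild solution of (4) with input

$$v=\eta+N(x)-p_k\quad\text{on }[t_k,t_{k+1}),\qquad\text{so that}\quad\|v-\eta\|\le\varepsilon.$$

We claim that if $\tau<\infty$, then $x(t)\to0$ as $t\uparrow\tau$. This is clear if the construction stops, so suppose it does not. By Lemma 3, we may compare $x$ with the zero solution in (13):

$$\|x(t)\|\le e^{c\tau}(\|y_0\|+\varepsilon\tau),\qquad t<\tau.$$

The $p_k$ are therefore bounded, by Lemma 1(b). So $x$ satisfies (5) with bounded $g$, and it has a limit $x_*$ at $\tau$. Now $x(t_k)\to x_*$, while $\|N(x(t_{k+1}))-N(x(t_k))\|\ge\varepsilon$ for every $k$. Lemma 1(c) forces $x_*=0$, which proves the claim.

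If $\tau<\infty$, extend the solution by $x=0$ and $v=p=\eta$ on $[\tau,\infty)$, as Lemma 1(d) allows. In every case we obtain a mild, hence weak, solution $x^\varepsilon$ on $\mathbb R^+$. It starts at $y_0$, and its input is within $\varepsilon$ of $\eta$. By (13),

$$\|x^\varepsilon(t)-x^\delta(t)\|\le(\varepsilon+\delta)\,te^{ct}.$$

Thus $x^\varepsilon$ converges locally uniformly, as $\varepsilon\to0$, to a weak solution $y$ with input $\eta$ and $y(0)=y_0$.

**Step 2: Settling time.** Let $T\in(0,\infty]$ be the first time at which $y$ vanishes. Comparison with the zero solution in (13) gives $y=0$ on $[T,\infty)$.

Fix $t<T$, and take strong solutions $y_n\to y$ with inputs $v_n\to\eta$, as in Definition 1. For large $n$, the functions $r_n=\|y_n\|$ map $[0,t]$ into a fixed compact interval $K\subset(0,\infty)$. Since $\langle F(z),z\rangle\ge-\kappa\|z\|^2$, assumptions h₂ and h₃ give, a.e. on $(0,t)$,

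$$\dot r_n\le cr_n-\frac{\phi(\|B^*y_n\|)\,\|B^*y_n\|}{r_n}+\|v_n\|\le-\psi(r_n)+\|v_n-\eta\|.$$

Divide by $\psi(r_n)$ and integrate:

$$\Theta(r_n(t))\le\Theta(r_n(0))-t+\frac1{\min_K\psi}\int_0^t\|v_n-\eta\|.$$

Letting $n\to\infty$ gives $0<\Theta(\|y(t)\|)\le\Theta(\|y_0\|)-t$. Hence $T\le\Theta(\|y_0\|)$ and (8) holds. The remaining assertions follow because $\Theta$ is strictly increasing. ∎

### C. Proof of Theorem 2

Here $c=\omega$. The feedback (9) has $\phi(s)=\rho+\omega s/\beta^2$. Thus $\psi=\rho\beta-M$ and $\Theta(r)=r/(\rho\beta-M)$.

The feedback (10) adds $s^{1+\zeta}$ to $\phi$, so $\psi(r)=\rho\beta-M+\beta^{2+\zeta}r^{1+\zeta}$. Splitting the integral at $1$, as in [2], gives

$$\Theta(\infty)\le\int_0^1\frac{dr}{\rho\beta-M}+\int_1^\infty\frac{dr}{\beta^{2+\zeta}r^{1+\zeta}}=\frac1{\rho\beta-M}+\frac1{\zeta\beta^{\zeta+2}}.$$

Both parts now follow from Theorem 1. ∎

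### D. Proof of Theorem 3

Here $M=0$ and $\phi(s)=\nu s+s^{1-\mu}+s^{1+\mu}$. The substitution $q=(\beta r)^\mu$ (cf. [3]) gives

$$\psi(r)=\beta^2r\,(q+q^{-1}-\gamma). \tag{14}$$

If $\gamma<2$, this is positive, and

$$\Theta(r)=\frac1{\mu\beta^2}\int_0^{(\beta r)^\mu}\frac{dq}{q^2-\gamma q+1} \tag{15}$$

is bounded in $r$. If $\gamma\le0$, the integrand is at most $1/(1+q^2)$. Apply Theorem 1. ∎

### E. Proof of Proposition 1

Take $\mathcal H=\mathcal U=L^2(0,1)$, $A=\Delta+\omega I$ with Neumann boundary conditions, $B=\beta I$ and $f\equiv\kappa$. Then h₂ holds, and h₁ holds with $F_1=0$. A spatially constant function $y=r(t)>0$ solves the closed loop exactly when $\dot r=-\psi(r)$.

If $\gamma\ge2$, then (14) vanishes at some $r>0$, which is a nonzero equilibrium. If $0<\gamma<2$, the solution starting from the constant $r_0>0$ has settling time exactly $\Theta(r_0)$. By (15), this exceeds $\pi/(2\mu\beta^2)$ for large $r_0$. ∎

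For example, let $\omega=0$, $\beta=1/2$ and $\kappa=2/3$. With the gain $\nu=2/3$ prescribed in [6], the state $y\equiv2$ is an equilibrium for every $\mu$, since $f(y)y=4/3$ and $Bu=-4/3$.

## VI. Application: Heat Equation

Consider the example of [6],

$$y_t=y_{xx}+R+\sqrt{a(x)}\,u\quad\text{on }(0,1),\qquad y(0,t)=y(1,t)=0,$$

where $a\in L^\infty(0,1)$ and $a\ge a_0>0$. On $L^2(0,1)$ we may take $\omega=0$, $Bz=\sqrt a\,z$ and $\beta=\sqrt{a_0}$.

### A. Case 1: A matched perturbation

For $R=\sin t\cos x$, assumption h₃ holds with $M=1$. Both parts of Theorem 2 apply whenever $\rho>1/\sqrt{a_0}$.

### B. Case 2: A nonlocal reaction

Let $s=\|\sqrt a\,y\|$ and $R=-s^{-\mu}(1+s^2)^{-1}ay$, with $R=0$ at $y=0$. Use (11) with $\nu=0$.

The coefficient of $y$ in $R$ is not a scalar unless $a$ is constant. However, $R=-\chi(s)B\operatorname{sign}(B^*y)$ with $\chi(s)=s^{1-\mu}/(1+s^2)$, so the reaction can be absorbed into the feedback. For $\phi(s)=s^{1-\mu}+s^{1+\mu}$,

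$$-\chi'(s)\le\frac{2s^{2-\mu}}{(1+s^2)^2}\le2\min\{s^\mu,s^{-\mu}\}\le\phi'(s).$$

Hence $\phi+\chi$ is nondecreasing. Theorem 1, with $f=0$ and $\phi+\chi\ge\phi$ in place of $\phi$, gives well-posedness and $T(y_0)\le\pi/(2\mu a_0)$.

## VII. Conclusions and Future Work

With a coercive control operator, the closed-loop nonlinearity can be singular only at the origin, where trajectories may rest. Sampling and one comparison estimate then give well-posedness, and one scalar integral gives the three settling-time bounds of [6], the third with a corrected gain. It would be useful to find a similarly direct proof of partial stabilization, where the feedback is discontinuous on a nontrivial subspace.

## Appendix: Well-Posedness Without Coercivity

**Proposition 2 (cf. [6, Theorems 9 and 6]).** *Do not assume h₂. The closed loop (1)–(2) has a unique global weak solution for every $y_0\in\mathcal H$ in each of the following cases:*

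*(i) h₁ holds, $\eta=0$ and $\phi(0)=0$;*

*(ii) h₃ holds, $f=0$ and $\phi(s)=\rho+\lambda s$ with $\rho,\lambda\ge0$.*

*In case (i), if $y_0\in D(A)$, the solution is strong, is Lipschitz on bounded intervals, and lies in $D(A)$ for all $t$.*

Theorem 9 of [6] asserts Lipschitz continuity on all of $\mathbb R^+$. The restriction to bounded intervals is necessary: with $B=0$, $f=0$, $\omega>0$ and $A$ as in Section V-E, the function $y=e^{\omega t}$ is a solution.

*Proof.* Lemma 1(a), (b) and Lemma 2 use only h₁, so uniqueness holds. When $\phi(0)=0$, the feedback is continuous everywhere, so Lemma 1(c) and Lemma 3 also hold. We need two further facts.

First, let $y$ be a weak solution with $y_0\in D(A)$ and an $L$-Lipschitz input $v$, and let $p_0\in N(y_0)$. Use (13) to compare $y$ with its translate $y(\cdot+h)$, and with the constant solution $y_0$, whose input is $p_0-Ay_0$. This gives

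$$\|y(t+h)-y(t)\|\le he^{c(t+h)}\big(\|v(0)+Ay_0-p_0\|+L(t+h)\big). \tag{16}$$

Second, a locally Lipschitz mild solution $y$ with locally bounded input is strong. Indeed, $y$ is differentiable a.e., and (6) gives $AJ_ny=J_n(\dot y-g)$. Since $A$ is closed, $y\in D(A)$ and $Ay=\dot y-g$ a.e. The right side is locally bounded and the graph of $A$ is weakly closed, so $y(t)\in D(A)$ for every $t$.

(i) Since $0\in N(0)$, Step 1 of Section V-B applies unchanged. Its limit $y$ is mild: before the first zero of $y$, we pass to the limit in (5) by Lemma 1(b) and (c), and afterwards $y=0$ by (13). The two facts give the stated regularity.

(ii) Suppose first that $y_0\in D(A)$ and that the input $v$ is Lipschitz. Replace $\operatorname{sign}(z)$ by the Lipschitz map $\sigma_\delta(z)=z/\max\{\|z\|,\delta\}$, which amounts to taking $\phi(s)=\lambda s+\rho\min\{1,s/\delta\}$. Picard iteration gives a global mild solution $y_\delta$. By Lemma 3 and the two facts, it is strong and locally Lipschitz, uniformly in $\delta$.

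From $\|\sigma_\delta\|\le1$ and $\langle\sigma_\delta(z),z\rangle\ge\|z\|-\delta$ we get $\langle\sigma_\delta(z)-\sigma_{\delta'}(z'),z-z'\rangle\ge-\delta-\delta'$. Hence

$$\tfrac12\tfrac{d}{dt}\|y_\delta-y_{\delta'}\|^2\le\omega\|y_\delta-y_{\delta'}\|^2+\rho(\delta+\delta').$$

As $\delta\to0$, the $y_\delta$ therefore converge locally uniformly to a locally Lipschitz function $y$. Along a subsequence, $\sigma_\delta(B^*y_\delta)$ converges weakly in $L^2_{\rm loc}$ to some $w$ with $\|w\|\le1$ a.e. Where $B^*y\ne0$, it converges pointwise to $B^*y/\|B^*y\|$. Thus $w\in\operatorname{sign}(B^*y)$ a.e. Passing to the limit in (5) shows that $y$ is mild, hence strong.

Finally, approximate any $y_0$ by points of $D(A)$, and $\eta$ in $L^1_{\rm loc}$ by Lipschitz inputs. By (13), the corresponding strong solutions converge to the required weak solution. ∎
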